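\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ctO}{\tilde{\mathcal{O}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dS}{d_{\mathcal{S}}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\algo}{\texttt{ZoRL}}
\newcommand{\evi}{\texttt{EVI}}
\newcommand{\epe}{\texttt{EPE}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\gap}{gap}
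\DeclareMathOperator{\spn}{sp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Regret Analysis of Adaptive Average Reward\\
Reinforcement Learning for Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algo\ is an algorithm of Kar and Singh that learns an average reward
Lipschitz MDP by adaptive discretization. Their main theorem bounds its regret
by $\ctO(T^{1-1/\deff})$ with $\deff=2\dS+d_z+3$, in terms of the state
dimension $\dS$ and the zooming dimension $d_z$. We give a short,
self-contained proof. One perturbation inequality for stationary distributions
controls each episode, and one weighted count of visits sums the episodes. The
proof needs no span bound for optimistic value functions, no key cells and no
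classification of policies by suboptimality. For the same algorithm and
assumptions, it yields the smaller value $\deff=2\dS+d_z+2$. With shorter
episodes, it yields $\deff=\dS+d_z+2$.
\end{abstract}

\section{Introduction}

An agent that learns a Markov decision process (MDP) on a continuous space has
to decide how finely to resolve each part of that space. Adaptive
discretization lets the data decide, by refining a region once it has been
visited often enough. The regret should then depend on the size of the
near-optimal part of the space, which is measured by the zooming
dimension~$d_z$.

\citet{ks}, henceforth KS, carry out this program for average reward
reinforcement learning (RL). Their Theorem~4.4 states that the algorithm
\algo\ has regret $\ctO(T^{1-1/(2\dS+d_z+3)})$ with high
probability.\footnote{$\ctO$ hides powers of $\log(T/\delta)$, where $\delta$
is the failure probability.} The proof is long. It bounds the span of the
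optimistic value iterates, using hitting times and the mixing of perturbed
kernels. It then finds a ``key cell'' in each episode and shows that this cell
is visited often within that episode. Finally it counts the plays of each
dyadic class of suboptimal policies, and separately counts the episodes. The
present paper proves the theorem without these steps.

\subsection{Contributions}

In episode $k$, \algo\ computes a number $d_k$, the proxy diameter of its
policy, in order to set the episode's length. We bound the entire regret by
the sum of these numbers over time. Two observations keep the argument short.
\begin{enumerate}
\item \textit{Bypassing Span Bounds}: The planning subroutines stop when a
Bellman residual is nearly constant. If the residual is integrated against a
stationary distribution of the \emph{optimistic} kernel, the value function
cancels, whatever its span. That distribution can be compared with the true one
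using only the mixing of the \emph{true} chain (Lemma~\ref{lem:episode}).

\item \textit{Bypassing Key Cells}: We give each cell a fixed weight, so that
$d_k$ is bounded by the mean weight that the policy collects per step. A cell
can be visited only a limited number of times before it is split, so the total
weight available is limited too. A single concentration bound over the whole
horizon connects these two facts. No individual episode has to make progress.
\end{enumerate}
Besides elementary probability, the proof uses only the Azuma--Hoeffding and
Efron--Stein inequalities. No lemma of KS is assumed.

\subsection{Past Works}

\textit{\underline{Lipschitz Bandits and MDPs}}: Zooming goes back to
\citet{ksu}. \citet{ck} and \citet{sby} obtain zooming bounds for episodic RL
by the clipping method of \citet{sj}, which discards errors that are small
compared with the suboptimality gap. Step~1 of our proof is a stationary
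version of clipping.

\textit{\underline{Non-episodic RL}}: The closest work is KS, and theirs is the
only earlier proof of the theorem that we know. From it we keep the regret
decomposition, the identity in Lemma~\ref{lem:gap} and its use to discard cells
of large gap, the separate treatment of policies that use a large cell, and the
plan of the proof of Lemma~\ref{lem:conc}. Extended value iteration is due to
\citet{joa}. \citet{kspolicy} zoom in the policy space instead, and also prove
a sensitivity bound for stationary distributions.

\textit{\underline{Markov Chains}}: Our perturbation inequality is of a
classical kind \citep{schweitzer,mitrophanov}, and such inequalities already
appear in the regret analysis of \citet{ao}. Lemma~\ref{lem:visits} splits time
into residue classes modulo the mixing time, as in \citet{ad}.

\section{Problem Setup}

\textbf{Notation.} We write $\nu(f)=\int f\,d\nu$ and
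$\spn(f)=\sup f-\inf f$. Lebesgue measure is $\lambda$. The norm $\norm{\nu}$
of a signed measure is the total mass of $|\nu|$.\footnote{This is the
normalization used in the proofs of KS. If distances between probability
measures are measured by $\sup_B|\nu(B)|$ instead, the constants $L_p$ and $C$
below are doubled.}

The MDP has states $\cS=[0,1]^{\dS}$ with $\dS\ge1$, actions
$\cA=[0,1]^{d_\cA}$, a known reward $r:\cS\times\cA\to[0,1]$ and an unknown
kernel $p$. Put $d=\dS+d_\cA$. As in the analysis of KS, the metric $\rho$ on
$\cS\times\cA$ is Euclidean. The state-action pair at time $t$ is
$z_t=(s_t,a_t)$, and $s_{t+1}$ is drawn from the probability measure $p(z_t)$.
A policy is a measurable map $\phi:\cS\to\cA$. It induces the kernel
$P_\phi(s,\cdot)=p(s,\phi(s))$.

\begin{assum}[Lipschitz continuity]\label{as:lip}
For all $z,z'$, we have $|r(z)-r(z')|\le L_r\rho(z,z')$ and
$\norm{p(z)-p(z')}\le L_p\rho(z,z')$.
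\end{assum}

\begin{assum}[Uniform ergodicity]\label{as:erg}
There are $C\ge1$ and $\alpha\in(0,1)$ such that each policy $\phi$ has a
stationary distribution $\mu_\phi$ with
$\norm{P_\phi^t(s,\cdot)-\mu_\phi}\le C\alpha^t$ for all $s$ and all $t\ge0$.
\end{assum}

For $g$ defined on $\cS\times\cA$, we abbreviate
$\int g(s,\phi(s))\,\mu_\phi(ds)$ to $\mu_\phi(g)$. The average reward of
$\phi$ is $J(\phi)=\mu_\phi(r)$. Let $J^\star=\sup_\phi J(\phi)$ and
$\Delta(\phi)=J^\star-J(\phi)$. The regret is
\[
\cR(T)=TJ^\star-\sum_{t<T}r(z_t).
\]

\textbf{Zooming dimension.} As in KS, let $h$ be the bounded solution of the
optimality equation $J^\star+h(s)=\max_a\{r(s,a)+p(s,a)(h)\}$, and set
\[
\gap(s,a)=J^\star+h(s)-r(s,a)-p(s,a)(h)\ge0,
\qquad \cZ_\beta=\{z:\gap(z)\le\beta\}.
\]
Let $\cN_x$ denote the covering number at scale $x$. Given constants
$c_s,c_z>0$, the zooming dimension $d_z$ is the least exponent for which
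\begin{equation}\label{eq:zoom}
\cN_{c_s\beta}(\cZ_\beta)\le c_z\beta^{-d_z}\qquad\text{for all }\beta\in(0,1].
\end{equation}
KS fix a particular $c_s$, but any value will do here. Since $\cZ_\beta$
projects onto $\cS$, we have $d_z\ge\dS\ge1$.

\section{Algorithm}

This section restates \algo. Its inputs are a horizon $T\ge3$, numbers
$\delta,\gamma\in(0,1)$, the constants $L_r$, $L_p$ and $C_p$
(Assumption~\ref{as:den}), and two tuning parameters $c_a$ and $C_H$. Put
$\Lambda=c_a\log(T/\delta)$ and $\Lambda_H=C_H\log(T/\delta)$.

\begin{defn}[Cells]
The cells of level $\ell\ge0$ are the dyadic cubes of side $2^{-\ell}$ that
partition $\cS\times\cA$. The $\cS$-cells of level $\ell$ partition $\cS$ in
the same way. A cell $\zeta$ of level $\ell$ has diameter
$|\zeta|=\sqrt d\,2^{-\ell}$, a projection $\pi(\zeta)\subseteq\cS$ and a fixed
representative $q(\zeta)\in\zeta$. The cell $\cS\times\cA$ is the root.
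\end{defn}

\begin{defn}[Activation rule]
The active cells at time $t$ form a partition $\cP_t$, which initially consists
of the root. A time $i$ is a \emph{sample} of $\zeta$ if the cell of $\cP_i$
containing $z_i$ contains $\zeta$. Let $N_t(\zeta)$ count the samples $i<t$. An
active cell is split, that is, replaced by its $2^d$ children, as soon as
\[
N_t(\zeta)\ge N_{\max}(\zeta):=\Lambda\,(2/|\zeta|)^{\dS+2}.
\]
Hence an active cell other than the root has
$N_t(\zeta)\ge N_{\min}(\zeta):=\Lambda|\zeta|^{-(\dS+2)}$.
\end{defn}

Let $\cQ_t$ consist of all $\cS$-cells of the finest level present in $\cP_t$.
A \emph{step function} is a function that is constant on each member of
$\cQ_t$.

\textbf{Estimating the Transition Kernel.} For a measure $\theta$ on $\cS$, let
$\Pi_\ell\theta$ be obtained by spreading the mass of each level-$\ell$
$\cS$-cell uniformly over it. For $\zeta\in\cP_t$ of level $\ell$, the estimate
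$\hat p_t(\zeta)$ is $\Pi_\ell$ applied to the empirical distribution of
$s_{i+1}$ over the samples $i<t$ of $\zeta$. For the root it is $\lambda$. The
confidence ball $\Theta_t(\zeta)$ consists of the probability measures $\theta$
with $\norm{\theta-\hat p_t(\zeta)}\le\eta_t(\zeta)$, where
\begin{equation}\label{eq:eta}
\eta_t(\zeta):=\min\Big\{2,\ 3\big(\Lambda/N_t(\zeta)\big)^{1/(\dS+2)}
+(3L_p+C_p)|\zeta|\Big\}\le C_\eta|\zeta|
\end{equation}
and $C_\eta:=3+3L_p+C_p$. The inequality holds because $N_t\ge N_{\min}$, and
is trivial for the root.

KS define the ball using probability vectors on $\cQ_t$. Since
$\hat p_t(\zeta)$ is uniform on each $\xi\in\cQ_t$, the map
$\theta\mapsto(\theta(\xi))_{\xi\in\cQ_t}$ sends our ball onto theirs. The
algorithm integrates only step functions, so the two descriptions agree.

\textbf{Extended MDP.} Episode $k$ starts at time $t=\tau_k$, where $\tau_1=0$.
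Put $\tilde r(\zeta)=r(q(\zeta))+L_r|\zeta|$. Extended value iteration (\evi)
starts from the zero function and iterates
\[
\cT v(s)=\max_{\zeta\in\cP_t:\ s\in\pi(\zeta)}
\Big\{\tilde r(\zeta)+\max_{\theta\in\Theta_t(\zeta)}\theta(v)\Big\}
\]
until it reaches a step function $v$ with
\begin{equation}\label{eq:evi}
\spn(\cT v-v)\le T^{-1/2}.
\end{equation}
Let $\zeta_k(s)$ be a maximizing cell for this $v$, chosen to be constant on
each member of $\cQ_t$. The policy $\phi_k$ plays the action coordinate of
$q(\zeta_k(s))$ in state $s$, so $(s,\phi_k(s))\in\zeta_k(s)$. Write
$\mu_k=\mu_{\phi_k}$ and $D_k(s)=|\zeta_k(s)|$.

\textbf{Episode Duration.} Extended policy evaluation (\epe) starts from the
zero function and iterates
\[
\cU u(s)=D_k(s)+\max_{\theta\in\Theta_t(\zeta_k(s))}\theta(u).
\]
It stops when $\spn(\cU u-u)\le\gamma d_k$, where $d_k$ is the value of
$\cU u-u$ at a reference state. At that point
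\begin{equation}\label{eq:epe}
(1-\gamma)d_k\le\cU u-u\le2d_k\quad\text{on }\cS.
\end{equation}
Both subroutines terminate, and $0<d_k\le\sqrt d$ (Appendix~\ref{app:aux}).
The policy $\phi_k$ is then played for
\[
H_k=\lceil\Lambda_Hd_k^{-\sigma}\rceil\ \text{ steps, where }\sigma=2(\dS+1).
\]
Thus $\tau_{k+1}=\min\{\tau_k+H_k,T\}$. Let $T_k=\tau_{k+1}-\tau_k$, let $K$ be
the number of episodes, and let $k(t)$ be the episode containing time $t$.

\textbf{Parameters.} Put $m=\lceil\log_{1/\alpha}(CT)\rceil$ and
$n_T=2d^{d/2}(T/\Lambda)^{d/(\dS+2)}$. All we need from the tuning is
\begin{gather}
1\le\Lambda\le T,\qquad N_{\max}(\cS\times\cA)\ge1,\qquad
\tfrac92\Lambda\ge d^{\dS/2}\log2+\log\frac{3Tn_T}{2\delta},\label{eq:P1}\\
\Lambda_H\ge2m\,d^{\sigma/2}.\label{eq:P2}
\end{gather}
Appendix~\ref{app:aux} checks that the choices of KS meet these conditions,
except in cases where the regret bound is trivial. Since $d_k\le\sqrt d$,
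condition \eqref{eq:P2} gives
\begin{equation}\label{eq:H}
H_k\ge2m,\qquad m\le H_kd_k\le2\Lambda_Hd_k^{1-\sigma}.
\end{equation}
Since $N_t\le T$, the level $\ell$ of any active cell satisfies
\begin{equation}\label{eq:level}
2^\ell\le\sqrt d\,(T/\Lambda)^{1/(\dS+2)}.
\end{equation}
At most $n_T$ cells have such a level.

\section{Regret Analysis}

We begin with an identity from KS.

\begin{lemma}\label{lem:gap}
Every policy satisfies $\Delta(\phi)=\mu_\phi(\gap)$.
\end{lemma}
\begin{proof}
Integrate the definition of $\gap(s,\phi(s))$ against $\mu_\phi$. The two terms
involving $h$ cancel by stationarity.
\end{proof}

The theorem of KS has two further hypotheses.

\begin{assum}[Regular densities]\label{as:den}
Each $p(z)$ has a Lebesgue density whose partial derivatives are bounded in
absolute value by $C_p$.
\end{assum}

\begin{assum}[Lower bound on stationary distributions]\label{as:kappa}
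There is $\kappa>0$ such that $\mu_\phi\ge\kappa\lambda$ for every policy
$\phi$.
\end{assum}

Below, $\lesssim$ hides a factor that depends only on
$d,L_r,L_p,C_p,C,\alpha,\kappa,\gamma,c_s$ and $c_z$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:lip}, \ref{as:erg}, \ref{as:den} and
\ref{as:kappa} and conditions \eqref{eq:P1}--\eqref{eq:P2} hold. With
probability at least $1-\delta$, the regret of \algo\ satisfies
\[
\cR(T)\lesssim\big(\Lambda+\Lambda_H+m\log(6/\delta)\big)\,T^{1-1/\deff},
\qquad \deff=2\dS+d_z+2.
\]
If the episode rule uses any other exponent $\sigma\ge1$, the same bound holds
with $\deff=d_z+\max\{\sigma,\dS+2\}$.
\end{thm}

With the tuning of KS the prefactor is polylogarithmic, so this implies their
Theorem~4.4. For fixed $\delta$, the gain in the exponent even absorbs the
logarithms.

The proof uses three lemmas, which are proved in
Appendices~\ref{app:conc}--\ref{app:visits}. The first says that the confidence
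balls are valid.

\begin{lemma}[Concentration]\label{lem:conc}
Let $\cG$ be the event that $p(z)\in\Theta_t(\zeta)$ for all $t<T$,
$\zeta\in\cP_t$ and $z\in\zeta$. Then $\bP(\cG)\ge1-2\delta/3$.
\end{lemma}

The second places $d_k$ between the suboptimality of $\phi_k$ and its true mean
cell diameter. Define
\[
b=\frac{CC_\eta}{1-\alpha},\qquad c_1=2(b+2L_r),\qquad
c_2=\frac{4c_1}{1-\gamma},
\]
and note that $c_2\ge2b\ge1$.

\begin{lemma}[One episode]\label{lem:episode}
On $\cG$, the following hold for every $k$.
\begin{enumerate}
\item[(i)] $\Delta(\phi_k)\le c_1d_k+T^{-1/2}$.
\item[(ii)] If $\max_sD_k(s)\le1/(2b)$, then $(1-\gamma)d_k\le2\mu_k(D_k)$.
\end{enumerate}
\end{lemma}

The third compares stationary averages with the trajectory. Let $\cF_t$ be the
history up to and including $z_t$, and let
$I=\{t<T:t+m<\tau_{k(t)+1}\}$. Thus $I$ omits the last $m$ steps of each
episode.

\begin{lemma}[Visits]\label{lem:visits}
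For each $t$, let $g_t:\cS\times\cA\to[0,1]$ be a function determined by
$\cF_t$. Fix $\beta\in(0,1]$. With probability at least $1-\delta/6$,
\[
\Big(1-\frac\beta2\Big)\sum_{t\in I}\mu_{k(t)}(g_t)
\le\sum_{t\in I}g_t(z_{t+m})+1+\frac m\beta\log\frac6\delta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma\ge1$, $\deff=d_z+\max\{\sigma,\dS+2\}$ and
$\eps=T^{-1/\deff}\ge T^{-1/2}$. We work on $\cG$ and on the events from two
applications of Lemma~\ref{lem:visits}. Together they have probability at least
$1-\delta$. Write
\[
\cR(T)=\underbrace{\sum_kT_k\Delta(\phi_k)}_{(a)}
+\underbrace{\sum_{t<T}\big(\mu_{k(t)}(r)-r(z_t)\big)}_{(b)},
\qquad \Sigma:=\sum_kT_kd_k.
\]

\textbf{Bounding (a) and (b) by $\Sigma$.} Lemma~\ref{lem:episode}(i) gives
$(a)\le c_1\Sigma+\sqrt T$. At most $mK$ times lie outside $I$, so
Lemma~\ref{lem:visits} with $g_t=r$ and $\beta=T^{-1/2}$ gives
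\[
(b)\le mK+\sqrt T/2+1+m\sqrt T\log(6/\delta).
\]
By \eqref{eq:H}, every episode but the last contributes at least $m$ to
$\Sigma$. Hence $mK\le\Sigma+m$, and
\begin{equation}\label{eq:reduce}
\cR(T)\lesssim\Sigma+m\sqrt T\log(6/\delta).
\end{equation}

\textbf{Bounding $\Sigma$.} Put
$W=\kappa^{-1}d^{(\dS+1)/2}T^{\dS/(\dS+2)}\ge1$. Give each cell the
deterministic weight
\[
w(\zeta)=\begin{cases}
W&\text{if }|\zeta|>1/c_2,\\
|\zeta|&\text{if }\eps\le|\zeta|\le1/c_2\text{ and }\zeta\text{ meets }
\cZ_{c_2|\zeta|},\\
0&\text{otherwise.}
\end{cases}
\]
Let $w_t(z)$ be the weight of the cell of $\cP_t$ that contains $z$.

\emph{Step 1: The weights dominate the proxy diameter.} We claim that
\begin{equation}\label{eq:clip}
d_k\le\frac4{1-\gamma}\big(\mu_k(w_{\tau_k})+2\eps\big)
\qquad\text{for every }k.
\end{equation}
Suppose first that $D_k>1/c_2$ somewhere. Then this holds on a whole member of
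$\cQ_{\tau_k}$, whose volume is at least $d^{-\dS/2}T^{-\dS/(\dS+2)}$ by
\eqref{eq:level}. Assumption~\ref{as:kappa} and the choice of $W$ give
$\mu_k(w_{\tau_k})\ge\sqrt d\ge d_k$.

Suppose instead that $D_k\le1/c_2$ everywhere. By the definition of $w$, every
cell with $|\zeta|\le1/c_2$ satisfies
\[
|\zeta|\le w(\zeta)+\eps+\gap(z)/c_2\qquad\text{for all }z\in\zeta.
\]
Take $\zeta=\zeta_k(s)$ and $z=(s,\phi_k(s))$, and integrate against $\mu_k$.
Lemmas~\ref{lem:gap} and~\ref{lem:episode} give
\[
\frac{1-\gamma}2d_k\le\mu_k(D_k)
\le\mu_k(w_{\tau_k})+\eps+\frac{\Delta(\phi_k)}{c_2}
\le\mu_k(w_{\tau_k})+2\eps+\frac{1-\gamma}4d_k.
\]
This proves \eqref{eq:clip}.

\emph{Step 2: The total weight is limited.} Let $\cY$ be the set of cells of
positive weight. The number of cells with $|\zeta|>1/c_2$ is $\lesssim1$. For
$x\le1/c_2$, \eqref{eq:zoom} covers $\cZ_{c_2x}$ by $\lesssim x^{-d_z}$ sets of
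diameter $\lesssim x$, and each such set meets $\lesssim1$ cells of diameter
$x$. So $\cY$ has $\lesssim x^{-d_z}$ cells of diameter $x$. Summing geometric
series over the levels with $x\ge\eps$ gives
\[
\#\cY\lesssim\eps^{-d_z},\qquad
\sum_{\zeta\in\cY}w(\zeta)\big(2N_{\max}(\zeta)+m\big)
\lesssim(\Lambda+m)\big(W+\eps^{-(d_z+\dS+1)}\big).
\]
A cell $\zeta$ is active during an interval of time, in which it is visited at
most $\lceil N_{\max}(\zeta)\rceil\le2N_{\max}(\zeta)$ times. Therefore at most
$2N_{\max}(\zeta)+m$ times $t$ have both $\zeta\in\cP_t$ and
$z_{t+m}\in\zeta$. It follows that the last displayed sum bounds
$\sum_{t\in I}w_t(z_{t+m})$. Lemma~\ref{lem:visits} with $g_t=w_t/W$ and
$\beta=1$ now yields
\begin{equation}\label{eq:budget}
\sum_{t\in I}\mu_{k(t)}(w_t)
\lesssim\big(\Lambda+m\log(6/\delta)\big)\big(W+\eps^{-(d_z+\dS+1)}\big).
\end{equation}

\emph{Step 3: Summing over episodes.} Call an episode \emph{exceptional} if it
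is the last one or if a cell of $\cY$ is split during it. There are at most
$\#\cY+1$ of these. Each has either $d_k\le\eps$ or, by \eqref{eq:H},
$T_kd_k\le2\Lambda_H\eps^{1-\sigma}$. Their contribution to $\Sigma$ is
therefore $\lesssim\eps T+\Lambda_H\eps^{-(d_z+\sigma-1)}$.

In any other episode $k$, the active cells of positive weight stay active, so
$w_t\ge w_{\tau_k}$ throughout. Also $T_k\ge2m$, so at least half of the
episode lies in $I$. By \eqref{eq:clip}, these episodes contribute
$\lesssim\eps T+\sum_{t\in I}\mu_{k(t)}(w_t)$. With \eqref{eq:budget}, we obtain
\[
\Sigma\lesssim\eps T+\Lambda_H\eps^{-(d_z+\sigma-1)}
+\big(\Lambda+m\log(6/\delta)\big)\big(W+\eps^{-(d_z+\dS+1)}\big).
\]
Both negative powers of $\eps$ are at most
$\eps^{1-\deff}=\eps T=T^{1-1/\deff}$. Since $\deff\ge\dS+2$, both $W$ and
$\sqrt T$ are $\lesssim T^{1-1/\deff}$. The theorem follows from
\eqref{eq:reduce}.
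\end{proof}

\begin{remark}[Regarding large cells]
A policy may select a large cell $\zeta$ on just one member of $\cQ_{\tau_k}$,
which can be a very small part of $\pi(\zeta)$. Reaching $\pi(\zeta)$ therefore
need not mean visiting $\zeta$. The large weight $W$ pays for this, and it is
the only place where Assumption~\ref{as:kappa} is used.
\end{remark}

\section{Conclusion}

The regret of \algo\ is governed by the sum of its proxy diameters, and this sum
is bounded by a weighted count of visits. This gives a short proof of the
theorem of KS, with $\deff$ lowered by one. The proof also shows that the long
episodes of \algo\ are unnecessary: any exponent $1\le\sigma\le\dS+2$ gives
$\deff=\dS+d_z+2$. We do not claim that either value is optimal.

\begin{thebibliography}{99}

\bibitem[Agarwal and Duchi(2013)]{ad}
A.~Agarwal and J.~C. Duchi. The generalization ability of online algorithms for
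dependent data. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem[Auer and Ortner(2006)]{ao}
P.~Auer and R.~Ortner. Logarithmic online regret bounds for undiscounted
reinforcement learning. In \emph{NIPS}, 2006.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Cao and Krishnamurthy(2020)]{ck}
T.~Cao and A.~Krishnamurthy. Provably adaptive reinforcement learning in metric
spaces. In \emph{NeurIPS}, 2020. Corrected version: arXiv:2006.10875.

\bibitem[Jaksch et~al.(2010)]{joa}
T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement
learning. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Kar and Singh(2024)]{kspolicy}
A.~Kar and R.~Singh. Policy zooming: Adaptive discretization-based
infinite-horizon average-reward reinforcement learning. arXiv:2405.18793, 2024.

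\bibitem[Kar and Singh(2025)]{ks}
A.~Kar and R.~Singh. Provably adaptive average reward reinforcement learning
for metric spaces. In \emph{UAI}, PMLR 286:1924--1964, 2025. arXiv:2410.19919.

\bibitem[Kleinberg et~al.(2008)]{ksu}
R.~Kleinberg, A.~Slivkins and E.~Upfal. Multi-armed bandits in metric spaces.
In \emph{STOC}, 2008.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}. Cambridge University Press, 1989.

\bibitem[Mitrophanov(2005)]{mitrophanov}
A.~Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov
chains. \emph{Journal of Applied Probability}, 42, 2005.

\bibitem[Schweitzer(1968)]{schweitzer}
P.~J. Schweitzer. Perturbation theory and finite Markov chains. \emph{Journal
of Applied Probability}, 5, 1968.

\bibitem[Simchowitz and Jamieson(2019)]{sj}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for
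tabular MDPs. In \emph{NeurIPS}, 2019.

\bibitem[Sinclair et~al.(2023)]{sby}
S.~R. Sinclair, S.~Banerjee and C.~L. Yu. Adaptive discretization in online
reinforcement learning. \emph{Operations Research}, 71, 2023.

\end{thebibliography}

\appendix
\bigskip
\noindent\textbf{Organization of the Appendix.} Appendices~\ref{app:conc},
\ref{app:episode} and~\ref{app:visits} prove Lemmas~\ref{lem:conc},
\ref{lem:episode} and~\ref{lem:visits}. The three proofs are independent of one
another. Appendix~\ref{app:aux} checks termination of the subroutines and the
conditions on the parameters.

\section{Concentration Inequality}\label{app:conc}

We use two standard inequalities.
\begin{itemize}
\item \emph{Azuma--Hoeffding} \citep{mcd}. A sum of $N$ martingale differences,
each confined to a predictable interval of length one, exceeds $x>0$ with
probability at most $e^{-2x^2/N}$.
\item \emph{Efron--Stein} \citep[Theorem~3.1]{blm}. Let $X$ have independent
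coordinates, and let $X^{(j)}$ be $X$ with coordinate $j$ resampled. For
square-integrable $f(X)$,
$\operatorname{Var}f(X)\le\frac12\sum_j\bE\big(f(X)-f(X^{(j)})\big)^2$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix a cell $\zeta$ whose level $\ell$ satisfies \eqref{eq:level}, and let $z$
range over $\zeta$. We bound three errors.

\emph{Binning.} Let $f$ be the density of $p(z)$, and let $X$ be uniform on a
level-$\ell$ $\cS$-cell. Efron--Stein and Assumption~\ref{as:den} give
$\operatorname{Var}f(X)\le\dS C_p^24^{-\ell}$, so
$\bE|f(X)-\bE f(X)|\le C_p|\zeta|$. Averaging over the $\cS$-cells gives
\begin{equation}\label{eq:bin}
\norm{\Pi_\ell p(z)-p(z)}\le C_p|\zeta|.
\end{equation}
This settles the root, for which $\hat p_t=\lambda=\Pi_0p(z)$.

For any other cell, fix an integer $N$ with $N_{\min}(\zeta)\le N\le T$, and
put $y=(\Lambda/N)^{1/(\dS+2)}\le|\zeta|$. We may assume $y<1$, since otherwise
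the radius \eqref{eq:eta} at count $N$ equals $2$. Let $t_1<t_2<\cdots$ be the
samples of $\zeta$, which are stopping times. When there are at least $N$ of
them, let $\hat p$ be the estimate formed from the first $N$, and put
$\bar p=N^{-1}\sum_{i\le N}\Pi_\ell p(z_{t_i})$.

\emph{Inherited samples.} The $j$th ancestor $\zeta^j$ of $\zeta$ has diameter
$2^j|\zeta|$. The number of samples taken before it is split is at most
$2N_{\max}(\zeta^j)\le2\cdot8^{1-j}N$. Hence the mean of $\rho(z_{t_i},z)$ over
$i\le N$ is at most
$|\zeta|\big(2+\sum_{j\ge2}2^{j-1}\cdot2\cdot8^{1-j}\big)=\frac83|\zeta|$.
Since $\Pi_\ell$ does not increase norms,
\begin{equation}\label{eq:inherit}
\norm{\bar p-\Pi_\ell p(z)}\le3L_p|\zeta|.
\end{equation}

\emph{Noise.} Let $B$ be a union of level-$\ell$ $\cS$-cells. The variables
$\mathbf 1\{s_{t_i+1}\in B\}-p(z_{t_i})(B)$, set to zero if the $i$th sample
never occurs, are martingale differences. The first $N$ sum to
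$N(\hat p-\bar p)(B)$. If $\norm{\hat p-\bar p}>3y$, this sum exceeds $3yN/2$
for some $B$. There are $2^{\ell\dS}\le d^{\dS/2}y^{-\dS}$ such $\cS$-cells,
and $Ny^2=\Lambda y^{-\dS}$. Azuma--Hoeffding, a union bound over $B$, and
\eqref{eq:P1} give
\[
\bP\big(N\text{ samples occur and }\norm{\hat p-\bar p}>3y\big)
\le\exp\Big(-y^{-\dS}\big(\tfrac92\Lambda-d^{\dS/2}\log2\big)\Big)
\le\frac{2\delta}{3Tn_T}.
\]
This event does not depend on $z$. Outside it, \eqref{eq:bin} and
\eqref{eq:inherit} give $\norm{\hat p-p(z)}\le3y+(3L_p+C_p)|\zeta|$. The
distance is also at most $2$, so it is at most the radius \eqref{eq:eta}. A
union bound over the at most $Tn_T$ pairs $(\zeta,N)$ finishes the proof.
\end{proof}

\section{Properties of the Extended MDP}\label{app:episode}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Write $t=\tau_k$, $P=P_{\phi_k}$, $\mu=\mu_k$ and $D=D_k$. Call a kernel $Q$ on
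$\cS$ \emph{plausible} if $Q(s,\cdot)\in\Theta_t(\zeta_k(s))$ for all $s$ and
$Q(s,\cdot)$ depends only on the member of $\cQ_t$ containing $s$. Such a
kernel has a stationary distribution $\nu$. Indeed, it suffices to mix its
finitely many rows according to a stationary vector of the chain that it
induces on $\cQ_t$.

On $\cG$, the measures $Q(s,\cdot)$ and $P(s,\cdot)$ lie in the same ball, of
radius at most $C_\eta D(s)$. So $\omega:=\nu-\nu P=\nu(Q-P)$ has
$\norm\omega\le2C_\eta\nu(D)$. Since $\omega(\cS)=0$, we have
$\omega P^j=\int\omega(ds)\,(P^j(s,\cdot)-\mu)$, which has norm at most
$C\alpha^j\norm\omega$. Telescoping gives $\nu-\mu=\sum_{j\ge0}\omega P^j$, and
therefore $\norm{\nu-\mu}\le2b\,\nu(D)$. Consequently
\begin{equation}\label{eq:perturb}
\nu(f)\le\mu(f)+b\,(\sup f)\,\nu(D)\qquad\text{for every bounded }f\ge0.
\end{equation}
Let $v$ and $u$ be the final iterates, as in \eqref{eq:evi} and \eqref{eq:epe}.

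(i) On $\cG$, we have $r(s,a)+p(s,a)(v)\le\cT v(s)$ for all $(s,a)$, as one
sees by choosing the active cell that contains $(s,a)$. Put $a=\phi(s)$ and
integrate against $\mu_\phi$. This gives $J(\phi)\le\max(\cT v-v)$ for every
policy $\phi$. By \eqref{eq:evi}, $\cT v-v\ge J^\star-T^{-1/2}$ everywhere.

Choose a plausible $Q$ with $\cT v(s)=\tilde r(\zeta_k(s))+Qv(s)$, and let
$\nu$ be stationary for $Q$. Then $\nu(Qv-v)=0$. Since
$\tilde r(\zeta_k(s))\le r(s,\phi_k(s))+2L_rD(s)$, inequality
\eqref{eq:perturb} gives
\[
J^\star-T^{-1/2}\le\nu(\cT v-v)=\nu(\tilde r\circ\zeta_k)
\le J(\phi_k)+(b+2L_r)\,\nu(D).
\]
Finally, $\nu(D)=\nu(D+Qu-u)\le\nu(\cU u-u)\le2d_k$ by \eqref{eq:epe}.

(ii) Now choose a plausible $Q$ with $\cU u=D+Qu$, and let $\nu$ be stationary
for it. By \eqref{eq:epe}, $\nu(D)=\nu(\cU u-u)\ge(1-\gamma)d_k$. Taking $f=D$
in \eqref{eq:perturb} gives $\nu(D)\le\mu(D)+\frac12\nu(D)$, that is,
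$\nu(D)\le2\mu(D)$.
\end{proof}

\section{Guarantee on Visits}\label{app:visits}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
Let $X_t=g_t(z_{t+m})$ for $t\in I$, and $X_t=0$ otherwise. Put
$Y_t=\bE[X_t\mid\cF_t]$. The length of an episode is fixed at its start, so the
event $\{t\in I\}$ belongs to $\cF_t$. On this event, $\phi_{k(t)}$ is played
at times $t,\dots,t+m$. Since $C\alpha^m\le1/T$, Assumption~\ref{as:erg} gives
$Y_t\ge\mu_{k(t)}(g_t)-1/T$ for $t\in I$.

Put $Z_t=\beta(1-\beta/2)Y_t-\beta X_t$. For $x\in[0,1]$ we have
$e^{-\beta x}\le1-\beta(1-\beta/2)x$, and hence
$\bE[e^{Z_t}\mid\cF_t]\le1$. Let $S_j$ be the sum of $Z_t$ over $t<T$ with
$t\equiv j\pmod m$. As $Z_t$ is $\cF_{t+m}$-measurable, successive conditioning
gives $\bE e^{S_j}\le1$. By convexity,
\[
\bE\exp\Big(\frac1m\sum_{t<T}Z_t\Big)\le\frac1m\sum_{j=0}^{m-1}\bE e^{S_j}\le1.
\]
By Markov's inequality, $\sum_tZ_t\le m\log(6/\delta)$ with probability at
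least $1-\delta/6$. Divide by $\beta$ and insert the lower bound on $Y_t$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\textbf{Termination of \evi\ and \epe.} Regard measures as vectors on $\cQ_t$.
Probability vectors $\theta$ and $\hat p$ satisfy
$\norm{\theta-\hat p}\le\eta$ exactly when they dominate a common nonnegative
vector $\chi$ of mass $1-\eta/2$. Therefore
\[
\max_{\norm{\theta-\hat p}\le\eta}\theta(v)
=\frac\eta2\max v+\max\big\{\chi(v):0\le\chi\le\hat p,\
\norm\chi=1-\eta/2\big\}.
\]
Let $a=\frac12\min_{\zeta\in\cP_t}\eta_t(\zeta)>0$. By this formula, the map
$v\mapsto\cT v-a\max v$ is monotone, and adding a constant $c$ to $v$ adds
$(1-a)c$ to its value. Hence $\spn(\cT v-\cT v')\le(1-a)\spn(v-v')$, and the
same holds for $\cU$. So the spans of both residuals tend to zero, and \evi\
stops.

The operator $\cU$ is monotone and commutes with adding constants, and its
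first residual is $D_k$. All its residuals therefore lie between $\min D_k>0$
and $\max D_k\le\sqrt d$. Thus \epe\ also stops, and $0<d_k\le\sqrt d$.

\medskip
\textbf{The tuning of KS.} KS require $c_a>1$ and
$\frac92\Lambda\ge d^{\dS/2}\log(3Tn_T/\delta)$. They also propose an explicit
$c_a$, for which
\[
\tfrac92\Lambda=d^{\dS/2}\log(6d^{d/2})
+\tfrac92\Big(1+\frac d{\dS+2}\Big)\log\frac T\delta.
\]
We check \eqref{eq:P1} for both choices. Clearly $\Lambda\ge1$. We may assume
$\Lambda\le T$, since otherwise $\cR(T)\le T<\Lambda$. The last inequality of
\eqref{eq:P1} is immediate for the first choice. For the second, it follows
from
\[
\log\frac{3Tn_T}{2\delta}\le\log(3d^{d/2})
+\Big(1+\frac d{\dS+2}\Big)\log\frac T\delta.
\]
Both choices have $\frac92\Lambda\ge d^{\dS/2}\log(6d^{d/2})$, so
\[
N_{\max}(\cS\times\cA)\ge8\Lambda d^{-1-\dS/2}
\ge\frac{16}{9d}\log(6d^{d/2})\ge1.
\]

The condition of KS on $C_H$ (in their Appendix~E) implies
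$\Lambda_H\ge16\,t'\log(T^2/t'')$, where $t'$ and $t''$ are two mixing times,
each of order $\log T$. So $\Lambda_H=\Omega(\log^2T)$, whereas
$m=\cO(\log T)$. Condition \eqref{eq:P2} therefore holds for $T\ge T_0$, where
$T_0$ depends only on $d$, $C$ and $\alpha$. For $T<T_0$ the regret is at most
$T_0$. The conclusion of Theorem~\ref{thm:main} thus holds for the tuning of KS
at every horizon.

\end{document}
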